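# Scheduler Memory and Peak Reliability in a Network of Event-based Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ control loops that share a wireless channel through $p$-persistent CSMA and use the memory-limited event-triggering policy of Ramesh, Sandberg and Johansson. We ask how the memory $F$ of the policy affects the best steady state throughput attainable with a constant threshold. We answer this question for scalar integrators with Gaussian noise, with the protocol fixed and $M\to\infty$, without any decoupling assumption. The best throughput tends to zero if and only if $\kappa=F/\ln M\to\infty$. If in addition $F\le M^{1/\mu}$, it is asymptotic to $\mu\ln^2\kappa/(\beta\kappa)$. Here $\beta=-\ln(1-p)$, and $\mu\approx1.275$ is the root of an explicit equation. In this range we also locate the optimal threshold, and show that it lies at the edge of a congestion collapse.

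## I. Introduction

### A. Motivation

A designer who adds event-based loops to a wireless network often cannot change its contention resolution mechanism (CRM). The remaining design variable is the event threshold. A low threshold causes collisions and a high one leaves the channel unused. Ramesh, Sandberg and Johansson [1] observed the resulting peak in reliability, and left its characterization open.

Their policy has a second parameter. A node that has not been served for $F$ periods tests only the noise accumulated over the last $F$ periods. In [1], this memory limit serves to make a Markov model finite. One might expect a longer memory to be better, since the scheduler then sees more of the true estimation error. However, a longer memory also makes an unserved event persist, and persistent events can jam the channel. How much memory can a large network afford?

### B. Contribution

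We answer this question for the integrator plant and constant threshold used in the examples of [1], with a fixed CRM. There are two contributions.

The first is to show that the critical memory is of order $\ln M$. Well below it, events are asymptotically Poisson, and a CRM without retransmissions attains the throughput $1/e$. Well above it, the throughput vanishes at every threshold. The estimation error is then of larger order than with a well-tuned memory of one sample.

The second is a sharp asymptotic formula for the peak throughput and for the threshold that attains it, when $\ln M\ll F\le M^{1/\mu}$. For larger polynomial memories we obtain the order of the peak throughput. The constant $\mu$ is the root in $(1,3/2)$ of
$$(\mu-1)\,\frac{\Gamma(3/2-\mu)}{\Gamma(2-\mu)}=\frac{\sqrt\pi}{2}.\tag{1}$$
It arises from the most likely way for a group of random walks to start a jam.

### C. Related Work

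The analysis in [1] and the stability theory in [2] rest on Bianchi's decoupling assumption [3]. Mean field justifications of this assumption [4], [5] concern backoff protocols whose access probabilities are of order $1/M$. Threshold ALOHA [6] uses the same scaling, with a trigger based on age. The error-based policy of [7] is designed for random walks, but it adapts the access probability to an estimate of the backlog and is analyzed under independence assumptions. Here the access probability is fixed, and only the trigger limits the load.

The bistability of ALOHA is classical [8], and the time until its collapse has been analyzed in [9]. Fluid limits with impatient users are derived in [10]. We borrow from this literature the idea of comparing the time to enter congestion with the time to leave it. In our setting, a node enters and leaves contention repeatedly as its error fluctuates, so the number of contenders is not a Markov chain.

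We use known results on Gaussian extremes [11]–[14]. The Ornstein–Uhlenbeck operator with a step potential appears in the study of occupation times [15], and exponents for keeping a given number of random walks on a half-line are studied in [16]. We are not aware of earlier results on the effect of $F$ on the attainable throughput.

### D. Outline

Section II states the problem. Section III examines the input to a single scheduler, and Section IV determines when the network becomes congested. The main theorems are in Section V, followed by an example and a discussion in Section VI.

## II. Problem Formulation

The network consists of $M$ identical loops, or nodes. We omit the node index.

**Plant:** The state obeys $x_{k+1}=x_k+u_k+w_k$, where the $w_k$ are standard Gaussians, independent across time and nodes. Let $W$ be the random walk with $W_{k+1}-W_k=w_k$.

**Observer:** Let $\delta_k=1$ indicate a successful transmission, and let $\tau_k$ be the last time up to $k$ with a success. The observer predicts from the last received state. Its error is $\tilde x_k=W_k-W_{\tau_k}$, whatever the control law.

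**State-based Scheduler:** Given an integer memory $F\ge1$ and a threshold $\Delta>0$, the node has an event at time $k$ if
$$Z_k^2>\Delta,\qquad Z_k=W_k-W_{\max(\tau_{k-1},\,k-F)}.$$
This is the policy of [1] with a constant threshold. The number of nodes with an event at time $k$ is $N_k$.

**CRM:** Each period has $R$ slots. In each slot, every node tosses an independent coin with probability $p\in(0,1)$ of heads. A node transmits if its coin shows heads and it has an event not yet delivered in this period. A slot with exactly one transmitter is a success. Undelivered events are dropped at the end of the period. With $\beta=-\ln(1-p)$, the conditional probability $s_n$ of at least one success, given $N_k=n\ge1$ and the past, satisfies
$$p\,e^{-\beta n}\le s_n\le Cn\,e^{-\beta n}.\tag{2}$$

With positive probability, the noise in a block of $2F$ periods is so small that no node can have an event in its second half. After such a block, the schedulers no longer depend on their initial states. Hence there is a unique steady state, which is approached from every initial state. We work in this steady state, with $k\in\mathbb Z$.

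**Definition II.1 (Peak Throughput).** The reliability is $p_\delta=\mathbf P(\delta_k=1)$, the throughput is $S=Mp_\delta$, and the peak throughput is $S^*=\sup_{\Delta>0}S$.

We use the notation
$$b=\sqrt\Delta,\qquad z=\frac b{\sqrt F},\qquad \ell=\frac F{z^2},\qquad \rho=\mathbf P(|w_0|>z),\qquad G=M\rho,$$
$$\kappa=\frac F{\ln M},\qquad \lambda=\ln\kappa,\qquad G_c=\frac{\mu\lambda^2}{2\beta}.$$
The *load* $G$ is the mean number of events when no node has been served recently. Note that $b/F=\ell^{-1/2}$ and $\rho\le e^{-z^2/2}$.

Throughout, $p$ and $R$ are fixed and $M\to\infty$, while $F$ and $\Delta$ may depend on $M$. Estimates are asserted for large $M$. Positive constants $c,C$ may depend on fixed parameters, but not on $M$, $F$ or $\Delta$. We write $B$ for a standard Brownian motion.

### A. Motivating Example

**Example II.1 (The Decoupled Prediction).** Let $R=1$. Under Bianchi's assumption, each transmission succeeds independently with probability $q=(1-p_{\rm tx})^{M-1}$. Here $p_{\rm tx}$ is the transmission probability of a single loop subject to these losses, and $S=Mp_{\rm tx}q$ [1].

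Fix $q=(1-1/M)^{M-1}$. As $\Delta$ runs over $(0,\infty)$, $p_{\rm tx}$ varies continuously from $p$ to $0$. If $M>1/p$, some threshold therefore gives $p_{\rm tx}=1/M$. Thus, for *every* memory, the decoupled equations have a solution with throughput above $1/e$ at some threshold. We will see that no threshold comes close to this value when $F\gg\ln M$.

## III. The Event-triggering Policy

Let $Y_k=W_k-W_{k-F}$. We say that a node *exceeds* at time $k$ if $|Y_k|>b$. Exceedances depend on the noise alone, and so they are independent across nodes. A node without a success in $(k-F,k)$ has an event at $k$ exactly when it exceeds.

An increment $W_t-W_s$ is *large* if $0<t-s\le F$ and $|W_t-W_s|>b$. We use three published results.

- For each $\epsilon>0$, an interval of length $5F$ contains a large increment with probability at most $C_\epsilon e^{-z^2/(2+\epsilon)}$ [11, Lemma 1.2.1].
- As $z\to\infty$, a node exceeds somewhere in $[0,F]$ with probability at most $(1+o(1))z^2\rho$ [12], [13].
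- Let $E$ be a unit exponential variable independent of $B$. By the formula of [14] for Pickands' constant $H_1=1$,
$$q_\zeta:=\mathbf P\big(E+\sqrt2B_{i\zeta}-i\zeta\le0\ \text{ for all } i\ge1\big)\sim\zeta\qquad(\zeta\downarrow0).\tag{3}$$

### A. Events and Exceedances

A node is *regular* at $k$ if $[k-3F,k+F]$ does not contain two large increments over non-overlapping intervals.

**Lemma III.1.**

(a) If a node is regular at $k$ and has an event at $t\in[k-F,k+F]$, then it has no success in $[k-2F,t)$. Hence $Z_s=Y_s$ for $k-F\le s\le t$.

(b) As $z\to\infty$, a node is irregular at $k$ with probability at most $\rho^{2-o(1)}$, and $S\le(1+o(1))G/\ell$.

(c) For $\Delta\ge100$ and every $F$, we have $S\le CM/\Delta$.

*Proof:* Every event is a large increment that begins no earlier than the previous success. This gives (a).

Let $n$ be the largest number of non-overlapping large increments in $[-3F,F]$. By the strong Markov property, $\mathbf P(n\ge i)\le\mathbf P(n\ge1)^i$, and $\mathbf P(n\ge1)\le\rho^{1-o(1)}$. Thus $\mathbf E[n;\,n\ge2]\le\rho^{2-o(1)}$. A node has at most $n$ successes in $(0,F]$. If it is regular at $0$, it has at most one, and this occurs at an exceedance. Hence $Fp_\delta\le(1+o(1))z^2\rho$, which proves (b).

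By Kolmogorov's inequality, an interval of length $\lfloor\Delta/100\rfloor$ contains a large increment with probability at most $1/2$. The same argument bounds the mean number of successes of a node in this interval by $2$. This gives (c). ∎

### B. Local Behaviour Near the Threshold

Let $X=Y-b$. Let $\mathbf Q$ be the measure of a random walk with $\mathcal N(0,2)$ steps whose position at one time, and hence at any time, has Lebesgue measure. The next lemma is a discrete form of Slepian's description of $Y$ [12].

**Lemma III.2.** Let $z\to\infty$, $T=O(\ell)$ and $v=(X_0+X_T)/2$. The density of $(X_t)_{0\le t\le T}$ relative to $\mathbf Q$ is at most
$$(1+o(1))\frac{\rho}{2\sqrt\ell}\,e^{-v/\sqrt\ell},$$
and at least $c\rho/\sqrt\ell$ when $v=O(\sqrt\ell)$. Given the increments of $Y$ on $[0,T]$, the probability of an exceedance in $[0,T]$ is at most
$$(1+o(1))\,\rho\,\exp\big((\max Y-\min Y)/\sqrt\ell\big).\tag{4}$$

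*Proof:* Since $T=o(F)$, the increments $Y_t-Y_{t-1}=w_{t-1}-w_{t-1-F}$ are independent $\mathcal N(0,2)$ variables. Each has covariance $-1$ with $Y_0$ and $+1$ with $Y_T$. They are therefore independent of $V=(Y_0+Y_T)/2$, which has variance $F-T/2$.

The required density is thus the density of $V$ at $b+v$. The two bounds follow from $\rho\sim\sqrt{2/\pi}\,e^{-z^2/2}/z$, since the exponent $(b+v)^2/(2F-T)$ is at least $z^2/2+v/\sqrt\ell$, and equals $z^2/2+O(1)$ when $v=O(\sqrt\ell)$. Integrating the upper bound over $v>\min Y-\max Y$, and doubling for the other sign, gives (4). ∎

**Lemma III.3.** Let $z\to\infty$, and condition on $Y_0>b$.

(a) If $\ell\to\infty$, then $X_{-\lfloor s\ell\rfloor}/\sqrt\ell$ converges in law to $E+\sqrt2B_s-s$, locally uniformly in $s\ge0$.

(b) For fixed $L$, the probability of an exceedance in $[-2F,-L\ell]$ is at most $\epsilon_L+o(1)$, where $\epsilon_L\to0$ as $L\to\infty$.

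*Proof:* Given $Y_0$, the process $(Y_{-t})_{0\le t\le F}$ has mean $Y_0(1-t/F)$ and covariance $2\min(s,t)-st/F$. For integer $s\ell\le F$, we may thus write
$$X_{-s\ell}/\sqrt\ell=(1-s/z^2)\,X_0/\sqrt\ell-s+\sqrt2B_s-sB_{2z^2}/(\sqrt2z^2),$$
with $B$ independent of $X_0$. Here $X_0/\sqrt\ell$ converges in law to $E$, and $B_{2z^2}/z^2\to0$. This proves (a).

It also bounds the probability of an upward exceedance in $[-F,-L\ell]$, with $\epsilon_L=\mathbf P(E+\sqrt2B_s\ge s/2\text{ for some }s\ge L)$. A downward exceedance requires the Brownian terms to reach $-z^2$ by time $z^2$, which has probability $o(1)$. Exceedances in $[-2F,-F]$ are independent of $Y_0$ and have probability $o(1)$. ∎

Thus, exceedances occur in clusters of duration about $\ell$. Given an integer $H\ge L\ell$, call a node *ready* at $t$ if it is regular at $t$, exceeds at $t$, and does not exceed in $[t-F,t-H]$. The lemmas above give
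$$\mathbf P(\text{ready at }t)\ge(1-\epsilon_L-o(1))\rho.\tag{5}$$
A ready node has an event at $t$ unless it had a success in $(t-H,t)$.

## IV. The Multiple Access Problem

By (2), a jam that lasts $t$ periods needs about $\ln t/\beta$ contenders. We now determine how unlikely it is to assemble them, and compare this with the probability that an established jam ends.

### A. An Eigenvalue Problem

The process $U_v=e^{-v/2}B_{e^v}$ is a stationary Ornstein–Uhlenbeck process with generator $\mathcal L=\frac12(\partial_x^2-x\partial_x)$ and standard Gaussian invariant law $\gamma$. Let $\chi$ be the indicator of $(0,\infty)$. Let $\Lambda(m)$ be the largest eigenvalue of $\mathcal L+m\chi$ on $L^2(\gamma)$.

**Lemma IV.1.**

(a) We have $\Lambda(\mu)=1$, with a positive unit eigenfunction $\psi$ of polynomial growth.

(b) For every $\epsilon>0$ there are $d\in(0,1)$ and $C$ with the following property. Let $X_t=x+\sqrt2B_t$, and let $0<t_1<\dots<t_J$ satisfy $t_1\ge x^2$ and $t_{i+1}/t_i\ge e^{d-d^2}$. Then, for any signs $\sigma_i$,
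$$\mathbf E\exp\big(\mu d\,\#\{i:\sigma_iX_{t_i}>0\}\big)\le Ce^{(1+\epsilon)dJ},$$
$$\mathbf P(X_{t_i}\le0\text{ for all }i)\le Ce^{-(1/2-\epsilon)dJ}.$$

*Proof:* The left side of (1) increases from $0$ to $\infty$ on $(1,3/2)$, so $\mu$ is well defined. Let $D_\nu$ be the parabolic cylinder function. The equation $(\mathcal L+\mu\chi)\psi=\psi$ is solved by $e^{x^2/4}D_{2\mu-2}(x)$ for $x>0$, and by $e^{x^2/4}D_{-2}(-x)$ for $x<0$. Both grow at most polynomially, and both are positive since $2\mu-2<1$. We have
$$D_\nu'(0)/D_\nu(0)=-\sqrt2\,\Gamma\big(\tfrac{1-\nu}2\big)/\Gamma\big(-\tfrac\nu2\big),$$
so (1) says that their logarithmic derivatives agree at $0$. After scaling, they join to form a positive eigenfunction, which must be the principal one. This proves (a).

As $m\to-\infty$, $\Lambda(m)$ decreases to the principal Dirichlet eigenvalue on $(-\infty,0)$. This eigenvalue is $-1/2$, with eigenfunction $-x$.

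Let $P_s=e^{s\mathcal L}$ and $2s=d-d^2$. For a unit vector $g$ with Hermite coefficients $g_n$, put $\mathcal E_d(g)=d^{-1}\sum_n(1-e^{-ns})g_n^2$. By Jensen's inequality,
$$\|P_se^{dm\chi}P_s\|=\sup_{g}\frac{\langle g,P_{2s}g\rangle}{\langle g,e^{-dm\chi}g\rangle}\le\exp\Big(d\sup_g\big[m\langle g,\chi g\rangle-\mathcal E_d(g)\big]\Big).$$
As $d\to0$, near-maximizers have bounded $\mathcal E_d$, and hence uniformly small Hermite tails. They converge in $L^2(\gamma)$ along subsequences. By Fatou's lemma, the last supremum is at most $\Lambda(m)+o(1)$.

The variables $X_{t_i}/\sqrt{2t_i}$ form a Markov chain with kernels $P_{\ln(t_{i+1}/t_i)}$. Its initial density has $L^2(\gamma)$ norm at most $e^{1/4}$. Split each kernel into $P_s$, a contraction, and $P_s$. Apart from bounded end factors, the first expectation is then at most a product of $J-2$ norms of the above form with $m=\mu$. By reflection, these norms do not depend on the signs. The second bound follows in the same way from $1-\chi\le e^{dm\chi}$, with $m$ sufficiently negative. ∎

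### B. Extreme Thresholds

**Lemma IV.2.** If $\Delta\le\frac12F\ln M$ or $\Delta\ge\exp(M^{1/9})$, then $S\le\exp(-M^{1/10})$.

*Proof:* Put $\omega=M^{1/9}$. By Lemma III.1(c), we may assume that $\Delta\le\frac12F\ln M$ and $\Delta<e^\omega$. Let $h=\lceil\Delta/\ln M\rceil$ and $n=\lfloor\Delta/(10\omega)^2\rfloor$, so that $n+h\le F$. Let $\mathcal J_t$ be the event that the network has no success in $(t-h,t]$.

*Jams rarely end.* On $\mathcal J_{t-1}$, we have $Z_t=W_t-W_{\max(\tau_{t-h},t-F)}$. Given the history up to $t-h$, these expressions are independent Gaussians of variance $h$. Each is larger than $b$ in modulus with probability at least $M^{-1/2-o(1)}$. A first success in period $t$ requires a slot in which exactly one such node has heads. Using stationarity, we get
$$\mathbf P(\mathcal J_{t-1}^c\cap\mathcal J_t)=\mathbf P(\mathcal J_{t-1}\cap\mathcal J_t^c)\le\exp(-M^{1/2-o(1)}).\tag{6}$$

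*Jams start more easily.* Let $\mathcal H$ be the event that every node satisfies $|W_s-W_t|\le\omega\sqrt{|s-t|}$ on $[-F,-F+n+h]$. A union bound gives $\mathbf P(\mathcal H^c)\le e^{-\omega}$. Condition on a history up to time $0$ in $\mathcal H$.

Until its next success, a node tests $Z'_s=W_s-g(s)$, where $g(s)=W_{\max(\tau_0,s-F)}$. On $[0,n+h]$, the function $g$ is known and satisfies $|g(s)-g(t)|\le\omega\sqrt{|s-t|}$. We steer $Z'$ with the Cameron–Martin inequality: shifting a symmetric set of paths by $f$ multiplies its probability by at least $\exp(-\frac12\sum_s(f_s-f_{s-1})^2)$. By symmetry, take $Z'_0\ge0$.

First suppose that $Z'_j\ge b-10\omega$, where $j\in\{0,n\}$. The set $\{|W_{j+s}-W_j|\le\omega\sqrt s\text{ for }s\le h\}$ has probability at least $1/2$. Shifting it by $13\omega\sqrt s$ shows that $Z'>b$ on $(j,j+h]$ with probability at least $e^{-C\omega^3}$.

Next suppose that $Z'_0\le b$. If $n=0$, then $b<10\omega$ and the previous case applies. If $n\ge1$, then $b\le15\omega\sqrt n$, so $Z'_n\in[b-1,b]$ with probability at least $e^{-C\omega^2}$. Write $r_s=\omega\sqrt{\min(s,n-s)}$. On $[0,n]$, the function $g$ differs from its chord by at most $2r_s$. The deviation of $W$ from its chord is independent of $W_n$. By a shift of $-3r_s$, it lies in $[-4r_s,-2r_s]$ for all $s$ with probability at least $e^{-C\omega^3}$. As $6r_s\le b$, these events give $|Z'|\le b$ on $[0,n]$. The node is then unserved up to time $n$, and the previous case applies with $j=n$.

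Let $K=\lceil2\omega/\beta\rceil$. Either $K$ nodes have $|Z'_0|>b$, or $K$ nodes have $|Z'_0|\le b$. Steer these nodes as above. With probability at least $1/2$, two of them have heads in each slot of the $h$ relevant periods. Hence $\mathcal J_h\cup\mathcal J_{n+h}$ has conditional probability at least $e^{-C\omega^4}$. From (6),
$$e^{-C\omega^4}\,\mathbf P(\mathcal J_0^c\cap\mathcal H)\le(n+h)\exp(-M^{1/2-o(1)}).$$
Since $\omega^4=M^{4/9}$ and $S\le R\,\mathbf P(\mathcal J_0^c)$, the lemma follows. ∎

### C. Congestion Above the Critical Load

In this subsection, we assume that
$$\kappa\to\infty,\qquad \ln F\le M^{1/9},\qquad z^2\ge\tfrac12\ln M,\qquad G\ge1.\tag{7}$$
Then $\kappa/2\le\ell\le2\kappa$. Fix $L\ge1$ and put $H=\lceil L\ell\rceil$.

A node is *quiet* at $k$ if no large increment ends in $(k-H-F,k-H]$ and it does not exceed in $(k-H,k]$. It then has no exceedance and no event in $(k-H-F,k]$, whatever the other nodes do.

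There is a *seed* at $k$ if, in every slot of every period $t\in(k,k+H]$, at least two nodes that are quiet at $k$ exceed at $t$ and have heads. A seed depends only on noise and coins. By induction on $t$, it prevents all successes in $(k,k+H]$.

**Lemma IV.3.** Let $r=C_0\sqrt H$ with $C_0\ge20$ fixed. Condition on a path of $X$ on $[-H,H]$ such that $-5r\le X\le r$, $X_{-H}\le-4r$, and $X\le0$ on $[-H,0]$. Then the node is quiet at $0$ with probability at least $1/2$.

*Proof:* Relabel the window as $[0,T]$, where $T=2H$. Put $y=-X_0\in[4r,5r]$ and $f_s=W_{s-F}-W_{-F}$ for $|s|\le F$. We need $|f_t-f_s|\le b$ whenever $0<t\le F$ and $t-F\le s<t$.

Let $\bar f$ be the conditional mean of $f$. Regression on the independent variables in the proof of Lemma III.2 gives $\bar f_s=0$ for $s\le0$, and
$$\bar f_s=V\,\frac{2s-\min(s,T)}{2F-T}-\frac{Y_{\min(s,T)}-Y_0}2,\qquad s\ge0.$$
Here $V\sim b$, $T=o(F)$ and $r=o(b)$. Moreover, $\bar f$ is linear on $[T,F]$, with $\bar f_F=b-y$. Hence
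$$\frac{bs}{3F}-\frac{y+r}2\le\bar f_s\le b-y-\frac{b(F-s)}{2F},\qquad0\le s\le F.$$

Without conditioning, the bounds $|f_s-f_j|\le r/2+b|s-j|/(8F)$, for all $s$ and $j\in\{0,F\}$, hold with probability at least $1-6e^{-r/(8\sqrt\ell)}\ge1/2$. They define a symmetric convex set. By Anderson's inequality [17], they hold with at least this probability for the residual $f-\bar f$. The residual is independent of the given path and vanishes at $0$ and $F$. When it satisfies these bounds, we have, for $t\ge0$ and all $s$,
$$f_t\le b-y+\frac r2-\frac{3b(F-t)}{8F},\qquad f_s\ge-\frac y2-r-\frac{b\max(-s,0)}{8F}.$$
Also $f_s\le r/2+b/8$ for $s<0$. Since $y\ge4r$ and $-s\le F-t$, these inequalities give $|f_t-f_s|\le b$. ∎

**Lemma IV.4.** In a population of independent nodes whose size is Poisson with mean $M/2$, the probability of a seed at $0$ is at least $\exp(-(1+o(1))G_c)$.

*Proof:* Fix a small $\eta>0$, and put $\phi=\int\chi\psi^2\,d\gamma$.

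*One node.* For $1\le s\le H$, give $B$ the density
$$\psi(U_{\ln s})\,\psi(U_{\ln H})\exp\int_{\ln s}^{\ln H}\big(\mu\chi(U_v)-1\big)\,dv.\tag{8}$$
By Lemma IV.1(a), this is the ground state transform. It makes $U$ a stationary ergodic diffusion on $[\ln s,\ln H]$, with invariant law $\psi^2\gamma$. Choose $\zeta\in(0,1)$ so that this diffusion stays above $\zeta$ on a given interval of length $\zeta$ with probability at least $(1-\eta)\phi$.

By the ergodic theorem, (8) is at most $(H/s)^{\mu\phi-1}\kappa^\eta$ with probability $1-o(1)$, uniformly in $s$. Also, $\max_{t\le H}|B_t|/\sqrt H$ has bounded mean. Indeed, on a unit interval the diffusion has a square-integrable density relative to the Ornstein–Uhlenbeck process, so its maximum modulus has finite mean. These maxima enter with geometrically decreasing weights, and on $[0,s]$ the path is a Brownian bridge to $B_s$.

Choose $C_1$ so that the density bound and $\max|B|\le C_1\sqrt H$ hold together with probability at least $1-\eta\phi$. Condition on these two bounds, and let $X_t=X_0+\sqrt2B_t$ for $0\le t\le H$.

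Let $r=(20+2C_1)\sqrt H$. Independently of $B$, draw $(X_t)_{-H\le t\le0}$ from $\mathbf Q$ conditioned on
$$-\zeta\sqrt s\le X_0\le-\tfrac12\zeta\sqrt s,\qquad -5r\le X\le0,\qquad X_{-H}\le-4r.$$
By the reflection principle, given $X_0$ the last two conditions have probability at least $c|X_0|/\sqrt H$. This event therefore has $\mathbf Q$-measure at least $cs/\sqrt H$.

Finally, draw the remaining noise conditionally on the path of $X$ and on being quiet, and leave the coins unchanged. Call the resulting law $\nu_s$. By Lemmas III.2 and IV.3, the true law of a node satisfies
$$\mathbf P\ge c\rho\,(s/H)^{\mu\phi}\kappa^{-\eta}\,\nu_s.\tag{9}$$
Under $\nu_s$, for each $t\ge s$, the node exceeds throughout $[t,\min(te^\zeta,H)]$ with probability at least $(1-2\eta)\phi$.

*Many nodes.* Let $s_i=\max\{1,\kappa^{-\eta}e^{i\beta\phi(1-3\eta)}\}$ for $i\ge1$. For $t\ge1$, the number of indices with $s_i\le t$ is
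$$K(t)=\Big\lfloor\frac{\ln t+\eta\lambda}{\beta\phi(1-3\eta)}\Big\rfloor.$$
Take independent nodes with laws $\nu_{s_i}$, for $i\le K:=K(H)$. Apply Hoeffding's inequality on each of the $O(\lambda)$ intervals $[e^{j\zeta},e^{(j+1)\zeta}]$, with failure probability $e^{-c\lambda}$. With probability $1-o(1)$, at least $(\ln t+\eta\lambda)/\beta-C$ of these nodes exceed at each $t\in[1,H]$.

Some slot then has fewer than two heads among the exceeding nodes with probability at most $C\lambda\kappa^{-\eta}\sum_{t\le H}1/t=o(1)$. Hence these nodes form a seed with probability $1-o(1)$.

By (9) and $G\ge1$, the intensity of the Poisson population dominates $\sum_ic_i\nu_{s_i}$, where $c_i=cK^{-1}(s_i/H)^{\mu\phi}\kappa^{-\eta}\le1$. The $K$ independent components are all nonempty with probability at least $\prod_i(c_i/2)$. Finally, $K=O(\lambda)$ and
$$\mu\phi\sum_i\ln\frac H{s_i}=\mu\phi\int_1^HK(t)\,\frac{dt}t\le(1+O(\eta))G_c.$$
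Letting $\eta\to0$ completes the proof. ∎

**Lemma IV.5.** Assume (7), and let $G\ge(1+\epsilon)G_c$ for a fixed $\epsilon\in(0,1)$. Then $S\le e^{-c\lambda^2}$.

*Proof:* The number of ready nodes is binomial. By (5) and Chernoff's bound, we can choose $L$ and $\eta>0$ so that it is below $2\eta G$ with probability at most $e^{-(1-\epsilon/8)G}$. Call a period *crowded* if $N_t\ge\eta G$. Put $T_0=\exp((1+\epsilon/2)G_c)$. We claim that the following hold on $[-T_0,0]$, except with probability $e^{-c\lambda^2}$.

1. There are always at least $2\eta G$ ready nodes.
2. In any $H$ consecutive periods, the crowded periods contain at most $\eta G$ successes.
3. There is a seed at some $k\le-2H$.

The first claim is a union bound. For the second, (2) shows that a crowded period has a success with conditional probability at most $e^{-cG}$. Since $\ln H=o(G)$, a given window fails with probability at most $(He^{-cG})^{\eta G/R}\le e^{-2G}$.

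For the third, consider the multiples of $H$ in one block $[jF,(j+1)F)$. A seed at $k$ depends only on the nodes that are quiet at $k$ and exceed in $(k,k+H]$. These classes are disjoint for different $k$ in the block. In the Poisson population, the seeds are therefore independent, each with the probability $q$ bounded in Lemma IV.4.

Adding nodes cannot destroy a seed, and the Poisson size is above $M$ with probability at most $e^{-cM}=o(q)$. With $M$ nodes, $n$ trials in a block thus all fail with probability at most $(1-q)^n/(1-e^{-cM})\le e^{-qn/2}$. Blocks whose indices are congruent modulo $5$ are independent. The third claim therefore fails with probability at most $\exp(-cqT_0/H)$, which is negligible.

Suppose that all three claims hold. There is no success in $(k,k+H]$. Let $k+H<t\le0$, and assume that all periods in $(k+H,t)$ are crowded. Then $(t-H,t)$ contains at most $\eta G$ successes, so at least $\eta G$ ready nodes have an event at $t$. By induction, period $0$ is crowded. The lemma now follows from (2). ∎

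### D. Service Below the Critical Load

In this subsection, we fix $a>0$ and $0<g<m:=\min\{\mu,1/a\}$, and assume that
$$\kappa\to\infty,\qquad F\le M^a,\qquad G\sim g\lambda^2/(2\beta).\tag{10}$$
Then $\rho=M^{-1+o(1)}$, $z^2\sim2\ln M$ and $\ell\sim\kappa/2$. Fix $\eta>0$ with $g<(1-4\eta)m$, and put $h=\lfloor\kappa^{1-\eta}\rfloor$.

A period is *busy* if $N_t\ge1$, and *idle* otherwise. A time $k$ is an *onset* if, for every $1\le t\le h$, the fraction of busy periods is at most $\lambda^{-2}$ in $(k-t,k]$ and at least $\lambda^{-2}$ in $(k,k+t]$. When $m=\mu$, the next lemma matches the exponent of Lemma IV.4.

**Lemma IV.6.** Time $0$ is an onset with probability at most $\exp(-(1-4\eta)m\lambda^2/(2\beta))$.

*Proof:* *Step 1: Most busy periods have many contenders.* Some node has a large increment inside $[0,h]$ with probability at most $4Me^{-b^2/(8h)}\le e^{-\lambda^3}$. Otherwise, each node succeeds at most once in $(0,h]$.

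A successful node is irregular at $0$ or exceeds in $(0,h]$. By Lemma III.1 and (4), the number of such nodes is binomial with mean $O(\lambda^2)$. Thus $(0,h]$ contains at most $\lambda^3$ successes, except with probability $2e^{-\lambda^3}$.

A period with $1\le N_t\le n$ has a success with conditional probability at least $pe^{-\beta n}$. Comparing with Bernoulli trials, we find that, except with probability $e^{-c\lambda^3}$,
$$\#\{t\in(0,h]:1\le N_t\le n\}\le\lambda^4e^{\beta n}\quad\text{for all }n.\tag{11}$$
Only integers $n\le\lambda/\beta$ need to be checked here.

Assume from now on that (11) holds and that $0$ is an onset. Put $n(t)=(\ln t-7\ln\lambda)/\beta$. Call a busy period $t>0$ *light* if $N_t\le n(t)$, and *heavy* otherwise. By (11), $(0,t]$ contains at most $t\lambda^{-3}$ light periods. The onset condition then gives a heavy period in $(t,\lambda^3t]$, whenever $1\le t\le h\lambda^{-3}$.

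*Step 2: A geometric grid.* Take $d$ from Lemma IV.1 with $\epsilon=\eta/8$. For $s\in[0,d)$, let $t_i=\lfloor e^{s+id}\rfloor$, where $i$ ranges over the $I=O(\lambda)$ integers with $\eta\lambda\le id\le(1-2\eta)\lambda$.

If $s$ is uniform, a given integer $t$ lies in the grid with probability at most $1/(dt)$. By partial summation, the mean number of $i$ such that $t_i$ is light or $-t_i$ is busy is $O(1/\lambda)$. Hence some grid has no such $i$. For this grid, set $\sigma_i=1$ if $t_i$ is heavy and $\sigma_i=-1$ if it is idle. There are at most $h\,2^I=e^{O(\lambda)}$ choices of grid and signs.

*Step 3: Independent scores.* Fix one such choice. We give each node a score that depends only on its own noise.

A node is *exceptional* if it is irregular at $0$, or if it exceeds in $[-h,h]$ and violates $|Y_s-Y_t|\le\lambda\sqrt{|s-t|}$ for some $s,t\in[-h,h]$. Such a node scores $I$.

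For any other node that exceeds in $[-h,h]$, $Y$ has a constant sign on this interval, and we write $X=|Y|-b$. If $X_0\le0$ and $X_{-t_i}\le0$ for all $i$, its score is
$$\#\{i:\ X_0^2\le\lambda^5t_i,\ \ \sigma_iX_{t_i}>0\}.$$
All remaining nodes score zero.

For the choice made in Step 2, the total score is almost surely at least $\sum_in(t_i)$. To see this, fix $i$ and take a heavy period $t'\in[t_i,\lambda^3t_i]$, with $t'=t_i$ if $\sigma_i=1$. More than $n(t_i)$ nodes have an event at $t'$. Consider one that is not exceptional. By Lemma III.1(a), its events and exceedances coincide on $[-h,t']$. It therefore does not exceed at the idle times $0$ and $-t_j$, nor at $t_i$ when $\sigma_i=-1$. Also, $X_0\le0<X_{t'}$ gives $X_0^2\le\lambda^2t'\le\lambda^5t_i$. Thus it scores a point for $i$.

*Step 4: An exponential moment.* We show that, for each node,
$$\mathbf E\,e^{md\cdot\text{score}}\le1+o(1/M).\tag{12}$$
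The weight $e^{md\cdot\text{score}}$ is at most $C\kappa^{m(1-3\eta)}\le CM^{1-3\eta}$. A node is irregular with probability at most $M^{-2+o(1)}$, so this case contributes $o(1/M)$. By (4) and the Cauchy–Schwarz inequality, the other exceptional case has probability at most $\rho e^{-c\lambda^2}$. It also contributes $o(1/M)$.

Any other node with a positive score has $|X|\le\lambda\sqrt{2h}\le\sqrt\ell$ on $[-h,h]$. By Lemma III.2, the density of its path relative to $\mathbf Q$ is at most $C\rho/\sqrt\ell$.

Given $X_0=x$, the past and future are independent under $\mathbf Q$. Let $J$ be the number of grid points with $t_i\ge x^2$, so that $e^{dJ}\le C\max\{1,h/(1+x^2)\}$. The other grid points add $O(\ln\lambda)$ to the score. Apply the first bound of Lemma IV.1(b) to the future, using $m\le\mu$, and the second to the past. Their product is $Ce^{(1/2+\eta/4)dJ}$. The contribution of this case is thus at most
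$$\frac{\rho\,\lambda^Ch^{\eta/4}}{\sqrt\ell}\int_{|x|\le\lambda\sqrt{2h}}\Big(1+\sqrt{\frac h{1+x^2}}\Big)dx\le\rho\,\kappa^{-\eta/5}=o(1/M).$$
This proves (12).

By independence and Markov's inequality, the total score reaches $\sum_in(t_i)$ with probability at most $2\exp(-md\sum_in(t_i))$. Finally,
$$d\sum_in(t_i)=\big(1-4\eta+3\eta^2+o(1)\big)\frac{\lambda^2}{2\beta}.$$
Summing over the $e^{O(\lambda)}$ choices, and adding the probability that (11) fails, proves the lemma. ∎

**Lemma IV.7.** Under (10), $S\sim G/\ell$.

*Proof:* The upper bound is Lemma III.1(b). For the lower bound, choose $g<g'<(1-4\eta)m$ and put $T_0=\exp(g'\lambda^2/(2\beta))$.

*The network empties often.* Let $\mathcal A_t$ be the event that no node is irregular at $t$ or exceeds in $(t-h,t]$. On this event, all periods in $(t-h,t]$ are idle. By (4), a given node spoils $\mathcal A_t$ with probability $(1+o(1))\rho$. Hence $\mathbf P(\mathcal A_t)=e^{-(1+o(1))G}$.

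If $|s-t|\ge\kappa^2$, a given node spoils both $\mathcal A_s$ and $\mathcal A_t$ with probability $o(1/M)$. For irregular nodes this follows from Lemma III.1(b). For exceedances with $|s-t|>F+h$, it follows from independence. In the remaining case $F\ge\kappa^2/2$, and we sum over $h^2$ pairs the bound
$$\mathbf P(|Y_0|>b,\ |Y_j|>b)\le2\rho\,e^{-\min(j,F)/(4\ell)}\le2\rho\,e^{-c\kappa}.$$
This bound holds because $(Y_0\pm Y_j)/2$ have variances at most $F-\min(j,F)/2$.

It follows that $\mathbf P(\mathcal A_s\cap\mathcal A_t)\le(1+o(1))\mathbf P(\mathcal A_0)^2$. Since $T_0\kappa^{-2}\mathbf P(\mathcal A_0)\to\infty$, Chebyshev's inequality shows that $\mathcal A_t$ occurs for some $t\in[-T_0,-h]$, with probability $1-o(1)$.

*Long busy runs are rare.* Suppose that such an $\mathcal A_t$ occurs and that all periods in $(-h,0]$ are busy. Consider the partial sums of $\mathbf 1\{j\text{ is busy}\}-\lambda^{-2}$ on $[t-h,0]$. They decrease over the first $h$ steps and increase over the last $h$. Any minimizer thus lies in $[t,-h]$ and is an onset. By Lemma IV.6, $[-T_0,0]$ contains an onset with probability $o(1)$. Therefore
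$$\mathbf P\big((-h,0]\text{ contains an idle period}\big)\to1.\tag{13}$$

*Most clusters are served.* Fix $\zeta>0$ and let $D=\lceil\zeta\ell\rceil$. A node *arrives* at $t\in D\mathbb Z$ if it exceeds throughout $(t-h,t]$, but at none of the times $t-iD$ with $1\le i\le2F/D$. By Lemma III.3 and $h=o(\ell)$, this has probability $(q_\zeta+o(1))\rho$.

If $(t-h,t]$ contains an idle period, each arriving node must have a success in $(t-2F,t]$. Arrivals of one node are more than $2F$ apart, so different arrivals give different successes. The number of arrivals at $t$ is binomial, with a mean that tends to infinity. By (13) and the Cauchy–Schwarz inequality, $SD\ge(q_\zeta+o(1))G$. Letting $\zeta\to0$ and using (3) completes the proof. ∎

## V. Steady State Performance Analysis

### A. Short Memory

Let $\Sigma(G)$ be the mean number of successes in a period when the number of events is Poisson with mean $G$. For $R=1$, $\Sigma(G)=pGe^{-pG}$.

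**Theorem V.1.** Consider the network of Section II, with $p$ and $R$ fixed and $M\to\infty$. If $F=o(\ln M)$, then $S^*\to\max_G\Sigma(G)$, which equals $1/e$ for $R=1$. If $F=O(\ln M)$, then $\liminf S^*>0$.

*Proof:* By Lemma IV.2, we need only consider $z^2>\frac12\ln M$, so that $\ell\le2\kappa$. By Lemma III.1, $N_0$ is at most the number $N^+$ of nodes that exceed or are irregular at $0$. This number is binomial with mean $(1+o(1))G$.

If $\kappa\to0$, we may take $H=1$ in (5), with $L$ arbitrarily large. Then $N_0$ is at least the number of ready nodes, which is also binomial with mean $(1+o(1))G$. Along any subsequence on which $G$ converges in $[0,\infty]$, we get $S\to\Sigma(\lim G)$, where $\Sigma(\infty)=0$. Every fixed $G>0$ is obtained from some threshold with $z^2\sim2\ln M$. This proves the first statement.

If $\kappa$ is bounded, take $G=1$ and choose $L$ with $\epsilon_L<1/2$. Then $H=\lceil L\ell\rceil$ is bounded. With probability bounded below, there is a ready node and $N^+\le C$. This event does not depend on the coins. When it occurs, either $(-H,0)$ contains a success or $1\le N_0\le C$. By (2), $HS\ge c$. ∎

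### B. Long Memory

**Theorem V.2.** Consider the network of Section II, with $p$ and $R$ fixed, $M\to\infty$ and $\kappa=F/\ln M\to\infty$.

(a) With no further restriction on $F$,
$$S^*\le(\mu+o(1))\frac{\ln^2\kappa}{\beta\kappa}+\exp(-M^{1/10}).$$

(b) If $F\le M^a$ for a fixed $a>0$, then
$$S^*\ge\big(\min\{\mu,1/a\}-o(1)\big)\frac{\ln^2\kappa}{\beta\kappa}.$$

(c) If $F\le M^{1/\mu}$, then
$$S^*\sim\frac{\mu\ln^2\kappa}{\beta\kappa}.$$
In this range, let $G/G_c\to\theta\in(0,\infty)$. Then $S\sim\theta S^*$ if $\theta<1$, whereas $S\le\exp(-c\ln^2\kappa)$ if $\theta>1$. Every choice of thresholds with $S\sim S^*$ satisfies
$$\Delta=F\Big(2\ln\frac M{G_c}-\ln(\pi\ln M)+o(1)\Big).\tag{14}$$

*Proof:* Thresholds not covered by Lemma IV.2 satisfy $z^2>\frac12\ln M$ and $\ln F\le M^{1/9}$. For these, Lemma III.1(b) and $z^2\le2\ln(1/\rho)$ give
$$S\le(2+o(1))\max\{G,1\}/\kappa.\tag{15}$$
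Use (15) when $G<(1+\epsilon)G_c$, and Lemma IV.5 otherwise. Letting $\epsilon\to0$ gives (a).

Under (10), Lemma IV.7 gives $S\sim g\lambda^2/(\beta\kappa)$. Letting $g\uparrow m$ gives (b).

Now take $a=1/\mu$. The formula for $S^*$ follows from (a) and (b), and the two cases for $\theta$ are Lemmas IV.7 and IV.5. If $S\sim S^*$, then (15) and Lemmas IV.2 and IV.5 force $G\sim G_c$. Solving $M\sqrt{2/\pi}\,e^{-z^2/2}/z\sim G_c$ for $z^2=\Delta/F$ gives (14). ∎

**Corollary V.3.** With $p$ and $R$ fixed and $M\to\infty$, we have $S^*\to0$ if and only if $F/\ln M\to\infty$. In this case, $\inf_\Delta\mathbf E[\tilde x_k^2]/M\to\infty$. In contrast, $F=1$ attains $\mathbf E[\tilde x_k^2]=O(M)$.

*Proof:* The first statement follows from Theorem V.2(a) and from Theorem V.1 applied along subsequences.

For fixed parameters, a node succeeds in each period with a conditional probability that is bounded below. Hence $\tilde x_k$ has finite moments. Write $e_k=\tilde x_{k-1}+w_{k-1}$ and $P=\mathbf E[\tilde x_k^2]$. Since $\tilde x_k=(1-\delta_k)e_k$, stationarity gives
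$$\mathbf E[\delta_ke_k^2]=1,\qquad\mathbf E[\delta_ke_k^4]=6P+3.$$
By the Cauchy–Schwarz inequality, $P\ge M/(6S)-1/2$. This is a discrete form of the familiar bound for sampling a Wiener process, and it proves the second statement.

If $F=1$, then $(w_{k-1},\delta_k)$ is independent of $\tilde x_{k-1}$, and $\mathbf E[(1-\delta_k)w_{k-1}]=0$ by symmetry. Thus $P\le(1-p_\delta)P+1$, so $P\le M/S$. Theorem V.1 completes the proof. ∎

## VI. Example and Discussion

**Example VI.1 (Three Choices of Memory).** Take $p=0.2$ and $R=5$, as in the main example of [1]. Then $\mu/\beta\approx5.7$.

- With a fixed memory, the peak throughput tends to a positive constant.
- With $F\sim\ln^2M$, it is asymptotic to $(\mu/\beta)(\ln\ln M)^2/\ln M$.
- With $F\sim\sqrt M$, it is asymptotic to $(\mu/4\beta)\ln^3M/\sqrt M$.

### A. Discussion

The scale $\ln M$ has a simple origin. A load of order one requires a threshold of about $\sqrt{2\ln M}$ standard deviations. An excursion above this level lasts about $F/(2\ln M)$ periods. When this duration is small, a node that loses a collision withdraws at once, so forgetting acts as a backoff mechanism. When it is large, the node keeps contending.

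The asymptotic peak in Theorem V.2(c) does not depend on $R$, so a fixed number of extra retransmissions does not help. The peak is also fragile. By (14), lowering an optimal threshold by $\epsilon F$ multiplies the load by $e^{\epsilon/2}+o(1)$ and causes a collapse. This is a relative change of only about $\epsilon/(2\ln M)$.

Our results are asymptotic, and we have not tested by simulation how large $M$ must be for the formulas to be accurate. They concern the steady state, which a network started from rest may take a long time to reach. For polynomial memories above $M^{1/\mu}$, our bounds give the order of $S^*$ but not its constant. The loss comes from the treatment of irregular nodes in (12).

## VII. Conclusions

We have determined how the memory of an event-triggering policy limits a large network of Gaussian integrators with a constant threshold and a fixed CRM. A throughput bounded away from zero is attainable exactly when the memory is $O(\ln M)$. For longer memories up to $M^{1/\mu}$, we have found the asymptotic peak throughput and the threshold that attains it. Other plants and delay-dependent thresholds remain to be analyzed.
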